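# Treedepth Determines When a Minimum Entropy Search Can Safely Stop

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimum entropy search stops when no larger decomposable Markov network within its reach lowers the entropy significantly. Pseudo-independent models with interactions of high order defeat this rule. We ask how far the search must look when the domain has only interactions of order at most $k$, with no bound on their strength or on the number of states.

We show that the answer is governed by the treedepth $d$ of the current network. Looking at cliques of size $(2k+1)d$ always suffices. If the network is a tree, cliques of size $d/26$ are necessary, even when all interactions are pairwise. Thus a star can be verified with cliques of constant size, whereas a chain on $n$ variables needs cliques of size $\Theta(\log n)$. A family of chordal graphs can be verified with bounded cliques if and only if it has bounded treedepth.

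**Keywords:** Markov networks, lookahead search, pseudo-independence, treedepth, Hellinger distance.

## 1 Introduction

A decomposable Markov network represents a distribution by a chordal graph and its clique marginals. Xiang, Wong and Cercone [16] analyzed a search that adds links to such a network as long as its entropy drops significantly. They exhibited *pseudo-independent* models, whose dependencies are invisible in small cliques, and proposed looking ahead to cliques of a size chosen from prior knowledge. Hu and Xiang [11] extended the search to recursively embedded models of this kind. Auvray and Wehenkel [2] proved that single-link additions and deletions suffice in the large-sample limit when an undirected graph represents the domain exactly.

These results concern exact independence. A real search stops at a positive threshold, so one needs to know whether small local discrepancies imply a small global one. Daskalakis and Pan [6] proved this in Hellinger distance for two Bayesian networks on a common graph. They also showed that marginals on six variables suffice to compare two tree-structured models on different trees. Their constants do not depend on the number of states, but both models must have a sparse directed factorization. For Markov random fields with cycles, Daskalakis, Dikkala and Kamath [5] and Ding, Daskalakis and Feizi [8] obtained bounds that depend on the potentials or on the state space.

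In this paper the only prior knowledge is that each interaction in the domain involves at most $k$ variables. The interaction graph may be complete. *If no network with somewhat larger cliques scores appreciably better than the current one, is the current one close to the truth? How large must those cliques be?* To our knowledge these questions have not been studied.

At threshold zero, $k$ extra variables per clique suffice for every network. At a positive threshold, we find that the answer depends on the shape of the network, through its treedepth. We determine the required size up to a constant factor for trees, and for all networks of bounded clique size, when $k$ is fixed. In particular, the six variables of [6] cannot be replaced by any constant when one of the two trees is replaced by a general pairwise model.

The lower bound comes from a fact about conditioning. A Markov chain of length $n$ can be conditioned on one improbable additive equation so that all its marginals on $\Omega(\log n)$ variables change arbitrarily little. In conditional limit theorems such as those of Diaconis and Freedman [7], the change is small because $n$ is large. Here it tends to zero with $n$ fixed.

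Section 2 gives terminology and Section 3 states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses their scope.

## 2 Background and Terminology

### 2.1 Graphs and treedepth

Throughout, $G$ is a chordal graph on a set $N$ of $n$ variables, and $\omega$ is the size of its largest clique. An *elimination forest* of $G$ is a rooted forest on $N$ in which every link of $G$ joins a node to one of its ancestors. A *root path* consists of a node and all its ancestors. The *depth* of the forest is the largest number of nodes in a root path. The *treedepth* of $G$ is the least depth of an elimination forest [13].

Every clique lies in a root path, so the treedepth is at least $\omega$. A star has treedepth 2, and a chain has treedepth $\lceil\log_2(n+1)\rceil$.

### 2.2 Models and distances

A *probabilistic model* (PM) is a joint distribution $P$ of the variables, each of which has finitely many states. Its marginal on $S\subseteq N$ is $P_S$, and its entropy is $H(P)$. Logarithms are natural unless marked. A PM has *order $k$* if it is strictly positive and $\log P$ is a sum of functions of at most $k$ variables each. A PM *factorizes over $G$* if it is a product of nonnegative functions of cliques.

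The *projection* $P^G$ is the product of the marginals of $P$ on the maximal cliques of $G$, divided by those on the sepsets of a junction forest. We use the following standard facts [12, 16].

- $P^G$ factorizes over $G$, has the same clique marginals as $P$, and depends continuously on $P$.
- If $Q$ factorizes over $G$, then $Q=Q^G$, and separation in $G$ implies conditional independence in $Q$.
- The cross entropy $K(P,Q)=E_P\log(P/Q)$ satisfies $K(P,P^G)=H(P^G)-H(P)$.

We write $\|P-Q\|$ for total variation distance, $h(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ for squared Hellinger distance, and $\chi^2(P,Q)=E_Q(P/Q-1)^2$. These quantities and $K$ do not increase under marginalization, and
$$\|P-Q\|^2\le 2h(P,Q)\le K(P,Q)\le\chi^2(P,Q).\tag{1}$$

## 3 The Stopping Problem

For $r\ge\omega$, let
$$\Delta_r(P,G)=\max_{G'}\,\bigl[H(P^G)-H(P^{G'})\bigr],$$
where $G'$ ranges over the chordal supergraphs of $G$ with cliques of size at most $r$. This is the largest entropy decrement available to any search that adds links within that size limit.

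**Definition 1** *An integer $r\ge\omega$ is **safe** for $G$ and $k$ if for every $\varepsilon>0$ there is a $\delta>0$ such that*
$$\Delta_r(P,G)\le\delta\quad\Longrightarrow\quad\|P-P^G\|\le\varepsilon$$
*for all PMs $P$ of order $k$, on all finite state spaces. The least safe integer is denoted by $w_k(G)$.*

The threshold $\delta$ may depend on $G$ and $k$ in any way. The following theorem is our main result.

**Theorem 2** *Let $k\ge2$, and let $G$ have treedepth $d$. Then*
$$\max\Bigl(\omega,\frac{d}{26\,\omega}\Bigr)\le w_k(G)\le\omega+2kd .$$
*If $G$ is a forest, then $w_k(G)\ge d/26$. More precisely:*

1. *Every PM of order $k$ satisfies $\|P-P^G\|^2\le C\,\Delta_{\omega+2kd}(P,G)$, where $C=(2n)^{O(k^2d)}$.*
2. *Suppose $\omega\le r<d/(26\omega)$, or $G$ is a forest and $\omega\le r<d/26$. Then for every $\delta>0$ some PM of order 2 has $\Delta_r(P,G)\le\delta$ and $\|P-P^G\|\ge1-\delta$.*

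In particular $\sqrt{d/26}\le w_k(G)\le(2k+1)d$ for every chordal graph. Hence $w_k$ is bounded on a family of graphs exactly when treedepth is.

Both halves of the proof work with marginals. The next lemma relates them to entropy decrements.

**Lemma 3** *Let $P$ be a PM.*

1. *For every $S\subseteq N$, we have $K(P_S,(P^G)_S)\le\Delta_{\omega+|S|}(P,G)$.*
2. *Let $r\ge\omega$. If $Q$ factorizes over $G$ and $K(P_S,Q_S)\le\delta$ whenever $|S|\le r$, then $\Delta_r(P,G)\le n\delta$ and $K(P^G,Q)\le n\delta$.*

Proof:

(1) Form $G'$ by linking each node of $S$ to all other nodes. This graph is chordal, and its cliques have size at most $\omega+|S|$. The projection of $P^{G'}$ on $G$ is $P^G$, so the decrement equals $K(P^{G'},P^G)$. Now marginalize to $S$, where $P^{G'}$ agrees with $P$.

(2) Let $G'\supseteq G$ be chordal with cliques of size at most $r$. Then $Q$ factorizes over $G'$. Summing over its maximal cliques $A$, of which there are at most $n$, and its sepsets $B$, we get
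$$K(P^{G'},Q)=-E_P\log Q-H(P^{G'})=\sum_AK(P_A,Q_A)-\sum_BK(P_B,Q_B)\le n\delta .$$
This includes the case $G'=G$. Finally, $H(P^G)-H(P^{G'})=K(P^{G'},Q)-K(P^G,Q)\le n\delta$. □

For comparison, treedepth plays no role at threshold zero. The argument is the classical one for uniqueness of a log-linear model with given marginals [4].

**Corollary 4** *If $P$ has order $k$ and $\Delta_{\omega+k}(P,G)=0$, then $P=P^G$.*

Proof:

The two PMs agree on cliques, and by Lemma 3 they agree on all sets of at most $k$ variables. So $\log(P/P^G)$ has the same mean under both. This says that $K(P,P^G)+K(P^G,P)=0$. □

## 4 Verifying a Network along Root Paths

We first outline this section. Lemma 5 builds a bounded function with prescribed marginals. Lemma 6 makes it nonnegative and keeps it away from a forbidden set. Lemma 7 uses this to show that two models with close marginals cannot be nearly singular. Theorem 8 amplifies that statement to a linear inequality.

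### 4.1 Prescribing marginals

Fix an elimination forest of depth $d$ and a strictly positive PM $Q$ that factorizes over $G$. In this section expectations are taken under $Q$. For a function $f$ of all the variables, write $f_S=E[f\mid x_S]$.

A set is *ancestral* if it contains the ancestors of its members. Let $\mathcal S_j$ be the family of unions of at most $j$ root paths, including the empty set. Then $|\mathcal S_j|\le(n+1)^j$, and an ancestral subset of a member of $\mathcal S_j$ is again a member. Put
$$b=(2n+2)^k .$$

The following lemma adapts the Hoeffding decomposition to ancestral sets.

**Lemma 5** *For ancestral sets $S$ and $T$, we have $(f_S)_T=f_{S\cap T}$. Moreover, for every $f$ there is a function $\Pi f$ such that $(\Pi f)_S=f_S$ for all $S\in\mathcal S_k$ and*
$$\|\Pi f\|_\infty\le b\max_{S\in\mathcal S_k}\|f_S\|_\infty .$$

Proof:

Delete $S\cap T$ from the forest. No link of $G$ joins two of the remaining subtrees. If a subtree meets $S$, its root is in $S$, and likewise for $T$. So no subtree meets both sets. Hence $S\cap T$ separates $S\setminus T$ from $T\setminus S$ in $G$, which gives the first claim.

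Call a node of $S$ *lowest* if it has no child in $S$. A member of $\mathcal S_k$ has at most $k$ lowest nodes. Define
$$f^S=\sum_U(-1)^{|U|}f_{S\setminus U},\qquad \Pi f=\sum_{S\in\mathcal S_k}f^S,$$
where $U$ ranges over the sets of lowest nodes of $S$. There are at most $b$ terms in all, which gives the bound.

Let $T\in\mathcal S_k$. If $S\not\subseteq T$, some lowest node of $S$ lies outside $T$, and the terms of $(f^S)_T$ cancel in pairs. Thus $(\Pi f)_T=\sum_{S\subseteq T}f^S$. In this sum, $f_W$ occurs with sign $(-1)^{|U|}$ once for each set $U$ of roots of the forest $T\setminus W$. These signs cancel unless $W=T$. □

The next lemma has relatives for product measures. Gladkov, Kolesnikov and Zimin [10] construct a joint measure from marginals with uniformly controlled densities. Barber et al. [3] construct fractional clique decompositions under minimum degree conditions.

**Lemma 6** *Let $A$ be a set of configurations and $\sigma$ a function. Suppose that for every $S\in\mathcal S_k$, each $x_S$ is of one of two kinds:*

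- ***live**: $Q(A\mid x_S)\ge1-\frac1{4b}$ and $|\sigma_S(x_S)-1|\le\frac1{4b}$;*
- ***dead**: $Q(A\mid x_S)=0$ and $\sigma_S(x_S)=0$.*

*Then there is a function $u$ with $0\le u\le2\cdot1_A$ and $u_S=\sigma_S$ for all $S\in\mathcal S_k$.*

Proof:

Define $\rho^0=\sigma-1_A$ and $\rho^{i+1}=(1-1_A)\,\Pi\rho^i$. We claim that $\rho^i_S$ vanishes at dead configurations and that $|\rho^i_S|\le4^{-i}/(2b)$. This holds for $i=0$. Assume it for $i$, so that $|\Pi\rho^i|\le4^{-i}/2$. At a dead $x_S$ we have $\rho^{i+1}_S=(\Pi\rho^i)_S=\rho^i_S=0$. At a live $x_S$ we have $|\rho^{i+1}_S|\le\frac1{4b}\cdot4^{-i}/2$. This proves the claim.

Set $u=1_A\,(1+\sum_{i\ge0}\Pi\rho^i)$. The series is bounded by $2/3$ in absolute value, and
$$u_S=(1_A)_S+\sum_{i\ge0}(\rho^i_S-\rho^{i+1}_S)=\sigma_S.\qquad\square$$

### 4.2 From local to global agreement

The potentials of $P$ may be enormous on the few configurations where its marginals differ from those of $Q$. We therefore discard those configurations. Marginals on $2k$ root paths control how much this disturbs the marginals on $k$ root paths.

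**Lemma 7** *Let $P$ have order $k$, and let $\eta=1/(4b^2)$. If $\|P_S-Q_S\|\le\eta^{kd+2}$ for all $S\in\mathcal S_{2k}$, then $h(P,Q)\le3/4$.*

Proof:

Let $p=P/Q$ and $p'=p/\max_{S\in\mathcal S_{2k}}p_S$. Since $p_\emptyset=1$, we have $p'\le p$. Since $p'\le p/p_S$, we have $p'_S\le1$ for all $S\in\mathcal S_{2k}$. The lost mass satisfies
$$1-Ep'\le\sum_{S\in\mathcal S_{2k}}E\bigl[p\,(1-1/p_S)_+\bigr]=\sum_{S\in\mathcal S_{2k}}\|P_S-Q_S\|\le\eta^{kd+1}.$$

For $T\in\mathcal S_k$, call $x_T$ *deficient* if $1-p'_T(x_T)>\eta^{kd+1-|T|}$. The empty configuration is not deficient. Let $A$ be the set of full configurations with no deficient restriction, and let $\sigma=p'1_A$.

We check the hypothesis of Lemma 6. Let $S\in\mathcal S_k$. If $x_S$ has a deficient restriction, possibly $x_S$ itself, then it is dead. Suppose it has none. For $T\in\mathcal S_k$ with $T\not\subseteq S$, Markov's inequality and Lemma 5 give
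$$Q(x_T\text{ deficient}\mid x_S)\le\frac{1-p'_{S\cap T}}{\eta^{kd+1-|T|}}\le\eta^{|T|-|S\cap T|}\le\eta .$$
Because $p'_{S\cup T}\le1$, it follows that $E[p'\,1\{x_T\text{ deficient}\}\mid x_S]\le\eta$ as well. There are at most $b/2$ sets $T$, and $1-\eta\le p'_S\le1$. Hence $Q(A\mid x_S)$ and $\sigma_S(x_S)$ both lie in $[1-b\eta,1]$, and $x_S$ is live.

Let $u$ be given by Lemma 6, and put $\mu=Eu=E\sigma\ge1/2$. The function $\log p$ is a sum of terms, each depending on at most $k$ variables or on a clique. So each term depends only on a member of $\mathcal S_k$. Together with Jensen's inequality, this gives
$$E[\sigma\log p]=E[u\log p]\le\mu\log\frac{E[up]}{\mu}\le\mu\log4 .$$
Using $\sigma\le p$ and Jensen's inequality again, we obtain
$$1-h(P,Q)=E\sqrt p\ge E\bigl[\sigma p^{-1/2}\bigr]\ge\mu\exp\Bigl(-\frac{E[\sigma\log p]}{2\mu}\Bigr)\ge\frac14.\qquad\square$$

Lemma 7 does not mention the number of states. It can therefore be applied to independent copies of the models.

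**Theorem 8** *Let $Q$ be strictly positive and factorize over $G$, and let $P$ have order $k$. Then*
$$h(P,Q)\le C\max_{S\in\mathcal S_{2k}}h(P_S,Q_S),\qquad C=6\,(2b)^{4kd+8}.$$

Proof:

Let $h^*$ be the maximum and $\tau=\eta^{kd+2}$, so that $C=6/\tau^2$. Take $t$ independent copies of each model, and regard the $t$ copies of a variable as one variable. Then $P^{\otimes t}$ has order $k$ and $Q^{\otimes t}$ factorizes over $G$.

The quantity $1-h$ is multiplicative over independent copies. So by (1), the marginals of the two products on $\mathcal S_{2k}$ are within total variation $\sqrt{2th^*}$. If $2th^*\le\tau^2$, Lemma 7 gives $(1-h(P,Q))^t\ge1/4$, and hence $h(P,Q)\le(\log4)/t$.

If $h^*=0$, let $t\to\infty$. If $h^*>\tau^2/2$, the claim is trivial. Otherwise take $t=\lfloor\tau^2/(2h^*)\rfloor\ge\tau^2/(4h^*)$ and note that $4\log4<6$. □

Apply Theorem 8 with $Q=P^G$. Members of $\mathcal S_{2k}$ have at most $2kd$ variables, so (1) and Lemma 3 give statement 1 of Theorem 2.

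## 5 When Does a Smaller Lookahead Fail?

Before giving the construction, we describe its idea. An equation $\sum_v\varphi_v(x_v)=0$ can be enforced by pairwise interactions, by penalizing the square of its left side (compare [10, Remark 2.10]). The equation leaves a visible trace on the terms of largest magnitude. We let the magnitudes follow a random walk along the graph, so that no small set of variables can tell where the largest terms are. Then the trace left at one place can be cancelled on the occasions when the largest terms are elsewhere. Hiding a maximum in this way resembles Rubinstein's electronic mail game [15].

Lemma 9 finds room for the walk in a graph of large treedepth. Lemmas 10 and 11 prepare the cancellation, and Lemma 12 carries it out with models of unrestricted order. Theorem 13 then realizes it by a single additive equation.

### 5.1 Splitting a graph of large treedepth

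Every nonempty connected set of nodes has *rank* at least 0. A connected set has rank at least $i+1$ if it contains two disjoint connected sets of rank at least $i$. Let $\mathrm{rk}(G)$ be the largest rank in $G$. A standard Helly argument relates it to treedepth.

**Lemma 9** *The treedepth of $G$ is at most $\omega\,(\mathrm{rk}(G)+1)$. If $G$ is a forest, it is at most $\mathrm{rk}(G)+1$.*

Proof:

We may assume that $G$ is connected. Any two connected sets of rank $\mathrm{rk}(G)$ intersect, since otherwise $N$ would have larger rank. The maximal cliques meeting a connected set form a subtree of a junction tree. Pairwise intersecting subtrees of a tree have a common node. So one clique meets all connected sets of maximum rank. If $G$ is a tree, the same property applied to $G$ gives a single node that meets them all.

Place that clique, or node, in a path at the top of the elimination forest. All remaining components have smaller rank, and we conclude by induction. □

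### 5.2 Sums and signs

For the rest of the section, fix $r\ge2$ and put
$$s=2^r,\qquad m=24r .$$
Write $[L]=\{0,\dots,L-1\}$. For an integer $c$, let $B_c$ be the set of points of $[L]^{s-1}$ whose coordinate sum lies in $[(c-1)L,\,cL)$. The sets $B_1,\dots,B_{s-1}$ partition $[L]^{s-1}$, and the others are empty.

For $1\le c<s$, let $\pi_c>0$ be the probability that a sum of $s-1$ independent uniform variables on $[0,1]$ lies in $[c-1,c)$. Choose $c_0$ with $\pi_{c_0}\ge1/s$.

**Lemma 10** *Let $1\le c<s$, and let $y$ be uniform among the points of $[L]^s$ with sum $cL+j$. Suppose $L\to\infty$ and $j/L\to0$. Then the density of any $s-1$ coordinates of $y$, relative to the uniform distribution, is eventually at most $2/\pi_c$. It differs from $1_{B_c}/\pi_c$ by $o(1)$ in mean absolute value.*

Proof:

The $s-1$ coordinates are uniform on the points whose sum lies in $((c-1)L+j,\,cL+j]$. This set differs from $B_c$ in at most $2|j|+2$ values of the sum. Each value has uniform probability at most $1/L$. Finally, the uniform probability of $B_c$ tends to $\pi_c$. □

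Thus, if $c$ is drawn from $\pi$, any $s-1$ coordinates are asymptotically uniform.

Next, attach a sign $\zeta_\alpha\in\{-1,1\}$ to each binary string $\alpha$ of length less than $m$. Starting from the empty string, repeatedly append 1 if the sign of the current string is positive, and 0 otherwise. Call the resulting string of length $m$ the *top* of $\zeta$. The next lemma uses the combination of separation and hypercontractivity due to Austrin and Håstad [1].

**Lemma 11** *There is a joint distribution of the signs $\zeta$ and of labels $\kappa_a\in\{1,\dots,s-1\}$, for $a\in\{0,1\}^m$, such that:*

1. *any $r$ labels are independent with distribution $\pi$;*
2. *given all the labels, any $r$ signs are independent and uniform;*
3. *the label of the top is always $c_0$.*

Proof:

Group the strings $a$ by their first $20r$ bits, so that each group has $16^r$ members. Give the labels of one group the product distribution, and let $A$ be the event that some label equals $c_0$. Given any $r$ labels, $A$ fails with probability at most
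$$(1-1/s)^{16^r-r}\le e^{1-8^r}\le\frac1{4\,(2\cdot16^r+2)^r}.$$
Apply Lemma 6 to the graph with no links, with $r$ in place of $k$ and $\sigma=1$. It gives a distribution supported on $A$ with unchanged marginals on $r$ labels. Using it independently in all groups gives statement 1.

Now fix the labels. Choose one string with label $c_0$ from each group, and let $J$ be the set of chosen strings. We need an $r$-wise uniform distribution of signs whose top is always in $J$. Below, expectations refer to independent uniform signs. Let
$$w=16^r\,1\{\text{top}\in J\}=2^{-20r}\sum_{a\in J}\ \prod_{i=1}^m\bigl(1+(2a_i-1)\,\zeta_{a_1\dots a_{i-1}}\bigr).$$
Given the signs of all strings shorter than $20r$, the mean of $w$ is 1. So every nonconstant monomial of $w$ involves a string of length at least $20r$. Such a monomial occurs in only one of the $2^{20r}$ products, and has coefficient $\pm2^{-20r}$.

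Let $\gamma^2$ be the sum of the squared coefficients of $w$ of degrees $1$ through $2r$. Then
$$\gamma^2\le2^{-20r}\sum_{i\le2r}\binom{24r}{i}\le2^{-20r}(12e)^{2r},\qquad\text{so}\qquad144^r\gamma^2\le(0.15)^r<\tfrac18 .\tag{2}$$

Suppose the required distribution does not exist. By the separating hyperplane theorem, some multilinear polynomial $f$ of degree at most $r$, with $Ef=0$, is positive on the support of $w$. Scale it so that $Ef^2=1$. Bonami's inequality [14, Chapter 9] states that $Ef^4\le9^r(Ef^2)^2$ for such a polynomial. By this, the Cauchy–Schwarz inequality and (2),
$$E[wf]\le\gamma,\qquad E[wf^2]\ge1-3^r\gamma\ge\tfrac12,\qquad E[wf^4]\le144^r .$$
Since $f>0$ on the support of $w$, Hölder's inequality gives $E[wf^2]^3\le E[wf]^2\,E[wf^4]$. This contradicts (2). □

### 5.3 An additive statistic that can be fixed invisibly

Let $V$ be a connected set of rank at least $26r$. Two disjoint connected subsets of a connected set can be grown, one node at a time, into a partition of it. Growth does not lower rank. We can therefore choose connected sets $V_\alpha$ of rank at least $26r-|\alpha|$, for all binary strings of length at most $25r$. Here $V_\emptyset=V$, and $V_{\alpha0},V_{\alpha1}$ partition $V_\alpha$.

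Call $V_\alpha$ a *block* if $|\alpha|=m$, and a *cell* if $|\alpha|=25r$. Each block has $s$ cells, and each cell has at least $s$ nodes. Choose one link between the halves of each split, and a spanning tree of each cell. Together these form a spanning tree $T$ of $V$, in which each $V_\alpha$ is a subtree.

We define a distribution $R$ with one variable per cell. Let $\lambda\ge2^{m+2}$ be an integer. Make the following independent choices.

- For $|\alpha|<m$, take a uniform sign $\zeta_\alpha$ and a uniform integer $D_\alpha\in[\lambda^{m-|\alpha|},2\lambda^{m-|\alpha|}]$.
- For one fixed block, take a uniform integer $t_*\in[\lambda^{m+1},2\lambda^{m+1}]$.

Each block $a$ receives a *height* $t_a$. The fixed block has height $t_*$, and the height changes by $\zeta_\alpha D_\alpha$ along the link of $T$ from $V_{\alpha0}$ to $V_{\alpha1}$. Put $L_a=\lambda^{t_a}$. Each cell of block $a$ holds the height $t_a$ and a *digit*, drawn independently and uniformly from $[L_a]$.

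This defines $R$, which factorizes over the tree of cells. The statistic
$$\ell=(\text{sum of all digits})-c_0\sum_aL_a$$
is a sum of integer-valued functions of single cells.

**Lemma 12** *For $1\le c<s$ and large $\lambda$, there is a distribution $R^c$, supported within the support of $R$, under which $\ell=c$ always. For every set $S$ of at most $r$ cells, $\chi^2(R^c_S,R_S)\to0$ as $\lambda\to\infty$.*

Proof:

The jumps $D_\beta$ with $|\beta|>|\alpha|$ have total size at most
$$(2^{m+1}/\lambda)\,\lambda^{m-|\alpha|}\le\tfrac12\lambda^{m-|\alpha|}.\tag{3}$$
Likewise, all jumps together have size at most $(2^{m+1}/\lambda)\lambda^{m+1}$. So all heights are positive, and the top of $\zeta$ is the unique highest block.

To sample from $R^c$, draw $(\kappa,\zeta)$ from Lemma 11, and draw $t_*$ and the $D_\alpha$ as before. In each block $a$ other than the top, draw the digits uniformly subject to having sum $\kappa_aL_a$. In the top block, draw them uniformly subject to having sum $c_0L_{\rm top}+j$, where
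$$j=c-\sum_{a\ne\rm top}(\kappa_a-c_0)L_a .$$
Then $\ell=c$. Every $L_a$ is at least $\lambda$, and $j/L_{\rm top}=O(1/\lambda)$. Since $\kappa_{\rm top}=c_0$, Lemma 10 applies to every block $a$ with $\kappa_a$ in place of $c$, uniformly in the labels and heights.

Let $A$ be the set of blocks meeting $S$, which we may assume is nonempty. We show that their heights depend essentially on fewer than $r$ signs. Let $U$ be the set of strings $\alpha$ such that both $V_{\alpha0}$ and $V_{\alpha1}$ contain a block of $A$. Then $|U|=|A|-1$. For $\alpha\in U$, let $\theta_\alpha$ be the height of the lexicographically first block of $A$ in $V_{\alpha1}$, minus that of the first in $V_{\alpha0}$. These differences and the height of the first block of $A$ determine all the heights in $A$.

Condition on $(\kappa,\zeta)$. Reveal the differences from the longest string to the shortest, and the first height last. Each $\theta_\alpha$ equals $\zeta_\alpha D_\alpha$ plus a signed sum of jumps at longer strings, and no earlier difference involves $D_\alpha$. By (3), its conditional distribution is within total variation $2^{m+1}/\lambda$ of that of $\zeta_\alpha D_\alpha$. The same holds for the first height and $t_*$. So, up to total variation $o(1)$, the distribution of the heights in $A$ depends only on $\zeta_U$.

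Given $\kappa$, the signs $\zeta_U$ are uniform. The heights in $A$ therefore have their $R$-distribution up to $o(1)$, whatever the labels are. The labels in $A$ are independent with distribution $\pi$, and $S$ contains at most $s-1$ cells of each block. Averaging Lemma 10 over these labels gives $\|R^c_S-R_S\|\to0$.

Finally, the density of $\zeta$ relative to uniform signs is at most $2^{2^m}$. Hence $R^c_S/R_S\le2^{2^m}(2/\min_i\pi_i)^r$ for large $\lambda$. With a bounded density, convergence in total variation implies convergence in $\chi^2$. □

### 5.4 Reduction to one equation

The models $R^c$ may have high order. We now produce a mixture of them by conditioning on one equation, which encodes many congruences at once. The random terms in those congruences follow the idea of conditional disclosure of secrets [9].

**Theorem 13** *Let $r\ge2$ and $\mathrm{rk}(G)\ge26r$. For every $\delta>0$ there are a PM $Q$, factorizing over a forest contained in $G$, and functions $\varphi_v$ with the following properties. The event*
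$$\mathcal E=\Bigl\{\sum_v\varphi_v(x_v)=0\Bigr\}$$
*has $0<Q(\mathcal E)\le\delta$, and $P=Q(\,\cdot\mid\mathcal E)$ satisfies $\chi^2(P_S,Q_S)\le\delta$ whenever $|S|\le r$.*

Proof:

Use the construction of Section 5.3, and give each node outside $V$ a single state. Fix $\lambda$ so that all the divergences in Lemma 12 are at most $\delta/2$. Let $X$ be the support of $R$, a finite set of cell configurations. For $\xi\in X$, put
$$W(\xi)=\sum_{c=1}^{s-1}R^c(\xi)/R(\xi).$$
Let $M\to\infty$ through the integers. By the prime number theorem, we can choose distinct primes $p_\xi$ with $p_\xi/M\to W(\xi)$. Where $W(\xi)=0$, use a fixed prime.

Define $Q$ as follows. Draw $y$ from $R$, and give each node of $V$ a copy of the value of its cell. Give each such node $v$ also a uniform number $u_{v,\xi}\in[p_\xi]$ for every $\xi\in X$. Give $s$ fixed nodes one further number each, $z_1,\dots,z_s$, uniform in $[M]$. All these numbers are independent of each other and of $y$. Then $Q$ factorizes over $T$.

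Say that $v$ *rejects* $\xi$ if $\xi$ and $y$ differ on the cell of $v$. This depends only on the value held by $v$. Define
$$\Phi=\sum_v\ \sum_{\xi\text{ rejected by }v}\frac{u_{v,\xi}}{p_\xi},\qquad \mathcal E=\{z_1+\dots+z_s=M\ell(y)+\Phi\}.$$
This event has the required additive form, and $Q(\mathcal E)\le1/M$. Also $0\le\Phi\le n|X|$.

Fix a set $S$ of at most $r$ nodes. Omit one $z_i$ held outside $S$, and let $z'$ be the other $s-1$. Let $u_S$ be the numbers $u_{v,\xi}$ held in $S$, and let $y_S$ be the values of the cells meeting $S$. We compute $Q(\mathcal E\mid y,u_S,z')$.

The event requires $\Phi$ to be an integer. Since the primes are distinct, this means that
$$\sum_{v\text{ rejecting }\xi}u_{v,\xi}\equiv0\pmod{p_\xi}\qquad\text{for every }\xi\in X .$$
For $\xi=y$ the sum is empty. Any other $\xi$ is rejected by a whole cell, which contains a node outside $S$ because $s>r$. So the congruences hold with conditional probability $\prod_{\xi\ne y}p_\xi^{-1}$.

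Given the congruences, exactly one integer value of the omitted $z_i$ satisfies the equation. This value lies in $[M]$ when the sum of $z'$ lies in $(M\ell(y)-M+\Phi,\ M\ell(y)+\Phi]$. Take the sets $B_c$ with $L=M$. The condition is then equivalent to $z'\in B_{\ell(y)}$, unless the sum of $z'$ has residue at most $n|X|$ modulo $M$. That exception has probability $O(1/M)$. Hence
$$Q(\mathcal E\mid y,u_S,z')=\frac{1}{\prod_\xi p_\xi}\cdot\frac{p_y}{M}\,g(y,u_S,z'),$$
where $0\le g\le1$, and $g=1\{z'\in B_{\ell(y)}\}$ outside the exception.

It follows that the density of $(y_S,u_S,z')$ under $P$, relative to $Q$, is $F/E_QF$, where
$$F=E_Q\bigl[(p_y/M)\,g\bigm|y_S,u_S,z'\bigr].$$
The set $X$ is fixed and $p_y/M\to W(y)$. Since $R^c$ is supported on $\{\ell=c\}$, we get $E_Q(F-F^*)^2\to0$, where
$$F^*=\sum_{c=1}^{s-1}1\{z'\in B_c\}\,\frac{R^c(y_S)}{R(y_S)} .$$
The sets $B_c$ partition the values of $z'$, and $S$ meets at most $r$ cells. So $E_QF^*=1$ and $E_Q(F^*-1)^2\le\delta/2$. For large $M$ we conclude that $Q(\mathcal E)>0$ and that $E_Q(F/E_QF-1)^2\le\delta$. The variables in $S$ are functions of $(y_S,u_S,z')$, so $\chi^2(P_S,Q_S)\le\delta$. □

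We can now finish the proof of the main result.

Proof of Theorem 2:

Statement 1 was proved in Section 4. Under the hypothesis of statement 2, Lemma 9 gives $\mathrm{rk}(G)\ge26r$. In particular $G$ has a link, so $r\ge\omega\ge2$.

Take $P$ and $Q$ from Theorem 13. By (1) and Lemma 3, $\Delta_r(P,G)\le n\delta$ and $\|P^G-Q\|\le\sqrt{n\delta}$. Since $P(\mathcal E)=1$ and $Q(\mathcal E)\le\delta$, we have
$$\|P-P^G\|\ge1-\delta-\sqrt{n\delta}.$$

It remains to make $P$ strictly positive. Write $Q=\prod_ef_e$, with one nonnegative factor for each link of $T$. The PM proportional to
$$\prod_e\Bigl(f_e+\frac1t\Bigr)\cdot\exp\Bigl(-t\Bigl(\sum_v\varphi_v\Bigr)^2\Bigr)$$
has order 2 and tends to $P$ as $t\to\infty$. Entropies and projections are continuous, and $\delta$ was arbitrary. This proves statement 2. The bounds on $w_k(G)$ follow from the two statements and the requirement $r\ge\omega$. □

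## 6 Discussion

A bound on the order of interactions rules out exact pseudo-independence beyond that order. It does not rule out approximate pseudo-independence, and the room available for it is measured by the treedepth of the network being tested. A star and a chain have the same clique size and the same number of links, yet only the star can be verified with bounded cliques.

The upper bound gives an explicit stopping rule. It suffices to score at most $(n+1)^{2k}$ supergraphs, one for each member of $\mathcal S_{2k}$. These supergraphs add more links than a single step of the algorithm of [16]. The lower bound covers every supergraph within the size limit, and hence every lookahead that adds links. By Theorem 13, it also applies to the $\chi^2$ divergence of small marginals from the tree model $Q$.

The results have three limitations. First, the state spaces in the lower bound are very large, and they must grow as the threshold tends to zero. Second, the constant $C$ is only quasi-polynomial in $n$ for chains, and we do not know whether it can be made polynomial. Third, when $\omega$ is unbounded, our two bounds on $w_k(G)$ can differ quadratically. Whether $w_2(G)=\Theta(d)$ for all chordal graphs is left open.
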